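# Subquadratic Computation of All Weighted p-Center Radii of a Tree, with Sublinear Reoptimization under Weight Changes

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives a deterministic algorithm that finds the optimal value of the weighted $p$-center problem on an $n$-node tree, for every $p$ at once, in $n^{3/2+o(1)}$ time. The same method, after $O(n^{4/3}\log n)$ preprocessing, absorbs a change of weight and returns the new optimal value for any $p$ in $n^{2/3+o(1)}$ time.

We use the model of Chandrasekaran and Tamir [5]. A tree $T=T(N,A)$ has positive arc lengths, which define a distance $d$ between its points. A finite set $D$ of demand points carries positive weights $w_q$. The set $S$ of possible supply points is either finite or all of $T$. Both sets are nonempty. Arcs are subdivided so that the points of $D$, and of a finite $S$, are nodes, and $n\ge2$ counts the nodes after this subdivision. A point $y$ *covers* $q$ at radius $r$ if $w_q\,d(q,y)\le r$. Let $p(r)$ be the least number of points of $S$ covering $D$ at radius $r$. The optimal value of the $p$-center problem is
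$$r_p=\min\{r: p(r)\le p\}.$$
This includes the weighted models N|N|P ($S=D=N$) and A|N|P ($S=T$, $D=N$). We also treat the third model of [5], N|A|P, in which $S=N$ and every point of $T$ is a demand point of weight one. Arithmetic operations and comparisons on real numbers take unit time.

Polynomial algorithms for a single $p$ were given in [5] and by Kariv and Hakimi [12], who also compute $p(r)$ in linear time. The weighted bounds fell to $O(n\log^2n)$ in [6, 14, 15], to $O(n\log n+p\log^2n\log(n/p))$ in Banik et al. [3], and to $O(n\log n)$ in Wang and Zhang [17]. Frederickson [9] solved the three unweighted models in $O(n)$ time. For changing data, Alstrup et al. [2] maintain an unweighted 1-center in logarithmic time, and [3] notes an $O(p\log(n/p)\log n)$ bound for a query in which one weight is increased.

Even a linear algorithm for each $p$ yields only a quadratic bound for the whole sequence $r_1,\dots,r_n$, and only a linear bound for reoptimization. I know of no earlier polynomial improvement on either bound for trees with unrestricted $p$. For the models above we prove the following.

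- The radii for any $m\le n$ values of $p$ can be found in $n^{1+o(1)}\sqrt m$ time. All the radii take $n^{3/2+o(1)}$ time, or $O((n\log n)^{3/2})$ when lengths and weights are polynomially bounded integers.
- After $O(n^{4/3}\log n)$ preprocessing, a weight can be changed in $O(n^{2/3}\log n)$ time, and any $r_p$ can be found in $n^{2/3+o(1)}$ time. When $S=N$ or $S=T$, arc lengths can be changed at the same cost.

These results concern the radii. The centers for a chosen $p$ follow from $r_p$ in one $O(n)$ pass, while listing them for every $p$ can require quadratic output. No improvement is claimed for a single static instance.

Several ingredients are borrowed. The greedy covering rule is essentially that of [12]. Speeding up a feasibility test by preprocessing pieces of the tree goes back to [9]; see also [10, 17]. On a path, maintaining greedy jumps as a forest that changes with the threshold is programming-contest folklore (Codeforces problem 1039E). The recursive search of Section 3 adapts an idea used for chain partitioning by Han, Narahari and Choi [11].

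The main new step is Theorem 2.5. A piece of a weighted tree of size $s$, including its side branches, can be preprocessed in $O(s^2\log s)$ time so that the greedy rule crosses it in $O(\log s)$ time, for every radius and every incoming state. The difficulty is that our bound on the number of changes in a side branch is already quadratic, and one change may redirect many jumps. Lemma 2.3 shows that the state of a branch nevertheless passes any fixed line only linearly often.

Section 2 proves these facts for a class of circuits. Section 3 expresses the general model as such a circuit and gives the algorithm, and Section 4 treats the three special models. Section 5 derives the time bounds and relates the exponent $3/2$ to $(\min,+)$-convolution. Section 6 applies the results to mutually obnoxious facilities.

## 2. Monotone Circuits and Chains

A *state* is a pair $(c,x)$ of an integer *count* and a real *value*. States are ordered lexicographically. A *line* is an affine function of the parameter $r$. Two lines *cross* at $r$ if they are distinct and agree at $r$. In time bounds, $\log s$ stands for $\log(s+1)$.

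**Definition 2.1.** A *circuit* is a rooted tree of gates, each computing a state from $r$ and from the states $(c,x)$, $(c',y)$ of its children. Each gate has its own data: a constant $h$, a nondecreasing line $\alpha$, or a nonincreasing line $\beta$, as needed. A leaf outputs $(c,\beta(r))$ for a fixed integer $c$. The other gates are as follows.

| Gate | Children | Test | Output if true | Output if false |
|---|---|---|---|---|
| $M$ | 2 | $x+y\le2h$ | $(c+c'-1,\max(x,y))$ | $(c+c',\min(x,y))$ |
| $M'$ | 2 | $x+y\le2h$ | $(c+c',\min(x,y))$ | $(c+c',\max(x,y))$ |
| $R$ | 1 | $x\le\alpha(r)$ | $(c,x)$ | $(c,\max(x,\beta(r)))$ |
| $R'$ | 1 | $x\le\alpha(r)$ | $(c,\max(x,\beta(r)))$ | $(c+1,\beta(r))$ |

The *size* of a circuit is its number of gates, and its *value lines* are the lines $\beta$. Write $\sigma(r)=(c(r),x(r))$ for the output of the root. For each $r$, the value $x(r)$ lies on a value line. We call $\sigma$ *simple* on an interval if its count is constant there and its value follows a single value line.

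**Lemma 2.1.** The output of a circuit of size $s$ is nonincreasing in $r$, and its count changes at most $s$ times.

**Proof.** Fix $r$ and the other input of a gate. For fixed $c$, the table shows that the output is nondecreasing in $x$. It remains to compare inputs with different counts. For $M$, the output on $(c,x)$ lies between $(c+c'-1,y)$ and $(c+c',y)$. For $R'$, it lies between $(c,\beta(r))$ and $(c+1,\beta(r))$. For $M'$ and $R$, the output count increases strictly with $c$. Hence every gate is nondecreasing in each input.

For fixed inputs every gate is nonincreasing in $r$, and the first claim follows by induction. Each gate chooses between at most two consecutive increments of the count, so $c(r)$ takes at most $s+1$ values. ∎

**Lemma 2.2.** For a circuit of size $s$, one can list in $O(s^2)$ time a set $K$ of at most $s^2$ numbers such that $\sigma$ is simple on every open interval avoiding $K$. The set $K$ contains all crossings of value lines.

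**Proof.** A leaf has $K=\emptyset$. Suppose the root has two subcircuits, of sizes $s'$ and $s''$. Take the union of their sets. For all value lines $\ell'$ of the first and $\ell''$ of the second, add the crossings of $\ell'$ with $\ell''$ and with $2h-\ell''$. This gives at most $(s'+s'')^2$ numbers.

If the root has one child, add the crossings of its value lines with $\alpha$ and $\beta$. This gives at most $(s-1)^2+2(s-1)$ numbers. In both cases all comparisons at the root have constant outcomes on an interval avoiding $K$. ∎

The *cells* of the circuit are the points of $K$ and the open intervals they determine. Its *table* lists the cells in order, each with its count and a value line carrying $x(r)$. It also lists separately the places where the count changes.

**Lemma 2.3.** Consider a circuit of size $s$ and any line $\ell$.

(a) On an interval in which $\ell$ crosses no value line, the pair $(c(r),\operatorname{sgn}(x(r)-\ell(r)))$ is lexicographically nonincreasing.

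(b) The sign of $x(r)-\ell(r)$ changes $O(s)$ times on the real axis. Given the table, these changes can be found in $O(s\log s)$ time.

**Proof.** On the interval in (a), each value line stays above, on, or below $\ell$. So the sign is constant on the part of each cell in this interval. Let $z\in K$ be a point of the interval. Let $\ell^-,\ell^0,\ell^+$ be the lines of the cell to its left, of $z$, and of the cell to its right.

If the count does not drop on entering $z$, then Lemma 2.1 gives $\ell^-(z)\ge\ell^0(z)$. If it does not drop on leaving $z$, then $\ell^0(z)\ge\ell^+(z)$. Thus the sign can rise only when the count drops, proving (a).

For (b), divide the axis at the crossings of $\ell$ with value lines and at the changes of count. There are at most $2s$ such points. Between consecutive ones the sign is monotone by (a), so its at most two changes are found by binary search in the table. ∎

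The next lemma uses the offline contraction technique of Eppstein [8].

**Lemma 2.4.** Let $F_1,\dots,F_\tau$ be forests on $\{1,\dots,k\}$. In each, a vertex has at most one outgoing arc, which is weighted and leads to a larger vertex. Suppose consecutive forests differ at one vertex. After $O(k+\tau\log\tau)$ preprocessing, the last vertex and total weight of the path from any $j$ in any $F_i$ can be found in $O(\log\tau)$ time.

**Proof.** Give a vertex with no outgoing arc an arc of weight zero to a private sink. Halve the index range $\{1,\dots,\tau\}$ recursively. A vertex is *active* in a range $J$ if its arc changes within $J$. There are fewer than $|J|$ active vertices, and they use fewer than $2|J|$ arcs during $J$. Store each such arc prolonged through inactive vertices to the first active vertex or sink, with the weights added.

Let $J'$ be a half of $J$. A vertex active in $J$ but not in $J'$ has a single prolonged arc throughout $J'$. Scan these vertices in decreasing order, computing for each a weighted shortcut to the first vertex active in $J'$ or to a sink. These shortcuts also give the prolonged arcs for $J'$. The work is $O(|J|)$. The full range is initialized in the same way from all $k$ vertices.

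A query descends to the range $\{i\}$ and follows at most one shortcut per level. No vertex is active in $\{i\}$, so it ends at a sink. ∎

**Definition 2.2.** A *chain* is a sequence $g_1,\dots,g_k$ of non-leaf gates, each a child of the next, with one input of $g_1$ left free. The other input of each binary gate is a circuit, called its *side*. Let $s_j$ be one plus the size of the side of $g_j$, with $s_j=1$ for a unary gate. The size of the chain is $\sum_j s_j$.

**Theorem 2.5.** In $O(s^2\log s)$ time one can

(a) compute the table of a circuit of size $s$;

(b) preprocess a chain of size $s$ so that its output, for any $r$ and any state at the free input, is found in $O(\log s)$ time.

**Proof.** We first prove (b) assuming that the tables of the sides are known.

*The action of a gate.* For binary $g_j$, let $(c_j(r),y_j(r))$ be the output of its side, and put $t_j=2h-y_j$. For unary $g_j$, put $y_j=\beta$ and $t_j=\alpha$. In every case the gate tests whether $x\le t_j$, and its output value is $x$ or $y_j$. Say that it *stops* $x$ if the output value equals $y_j$, and *passes* $x$ otherwise. Define
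$$e_j=\begin{cases}c_j-1&\text{for }M\text{ when }y_j\le h,\\ c_j&\text{for }M\text{ when }y_j>h,\text{ and for }M',\\ 0&\text{for }R\text{ and }R'.\end{cases}$$

A gate that passes $x$ adds exactly $e_j$ to the count. Only $M$ needs checking. If its test is true, passing means $y_j<x\le2h-y_j$, so $y_j<h$. If its test is false, passing means $2h-y_j<x<y_j$, so $y_j>h$.

A gate that stops $x$ adds $e_j+\delta$ for some $\delta\in\{-1,0,1\}$. The *response* of the gate is either "pass" or this number $\delta$. It depends only on the signs of $x-y_j$, of $x-t_j$ and, for $M$, of $y_j-h$.

*Probes.* The *list* $L$ of the chain consists of the value lines of each side, their reflections $2h-\ell$ at the corresponding gate, and the lines $\alpha,\beta$ of the unary gates $g_j$. Duplicates are removed. Then $|L|\le2s$, and every $y_j$ and $t_j$ lies on lines of $L$.

A *probe* is a line $\ell\in L$, a symbol $\ell^+$ for a value infinitesimally above $\ell$, or $-\infty$. At a given $r$, every real $x$ compares with all lines of $L$ exactly as some probe does.

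By Lemma 2.3(b), applied to the lines $\ell$, $2h-\ell$ and $h$, the response of $g_j$ to a fixed probe changes $O(s_j)$ times. These changes are found in $O(s_j\log s)$ time. For a probe $\pi$ and $0\le j\le k$, let $F_{\pi,j}(r)$ name the first gate $g_i$ with $i>j$ that stops $\pi$, together with its $\delta$, or report that there is none.

The responses to $\pi$ change $O(s)$ times in all. Sweeping these changes, with the stopping gates kept in a balanced tree, gives the $O(s)$ pieces of $F_{\pi,j}$ in $O(s\log s)$ time. Compute $F_{\pi,0}$ for every probe. Also compute $F_{\ell,j}$ for each $j\ge1$ and each of the at most $s_j$ lines on which $y_j$ can lie. There are $O(s)$ such functions, so the total time is $O(s^2\log s)$.

*The forest.* At parameter $r$, let $\ell$ be the line carrying $y_j(r)$, taken from the table if $g_j$ is binary. Join $j$ to the gate named by $F_{\ell,j}(r)$, if any, by an arc of weight $\delta$. The line $\ell$ changes $O(s_j^2)$ times, and each of the at most $s_j$ functions involved changes $O(s)$ times. The forest therefore undergoes
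$$O\Big(\sum_j(s_j^2+s_js)\Big)=O(s^2)$$
changes. Sort them, order simultaneous ones arbitrarily, and apply Lemma 2.4. Also tabulate $E(r)=\sum_je_j(r)$, which changes $O(s)$ times by Lemmas 2.1 and 2.3.

*Queries.* Sweep the arrangement of $L$, keeping its order in a persistent balanced tree with subtree sizes; path copying suffices [16]. This takes $O(s^2\log s)$ time. Afterwards the order at any $r$ can be searched by value or by rank in $O(\log s)$ time.

Given $r$ and $(c,x)$, find the probe $\pi$ matching $x$ and look up $F_{\pi,0}(r)$. If no gate stops $x$, the output is $(c+E(r),x)$. Otherwise the stopping gates are exactly those on the forest path from the first one. If this path ends at $j$, the output value is $y_j(r)$. The count is $c+E(r)$ plus the first $\delta$ plus the weight of the path. The query takes $O(\log s)$ time.

*Tables.* To prove (a), descend from the root to a leaf, always entering a largest subcircuit. The non-leaf gates on this path form a chain whose sides have size at most $s/2$. Compute their tables recursively and preprocess the chain. Then evaluate it at one point of each of the $O(s^2)$ cells.

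Each evaluation identifies a value line through the output. In an open cell, distinct value lines take distinct values, so this line is correct for the whole cell. The squares of the side sizes sum to at most $s^2/2$, and the recursion costs $O(s^2\log s)$. Finally, (a) supplies the tables assumed in the proof of (b) within the same bound. ∎

For a chain, let $K^*$ consist of the sets $K$ of its sides and all crossings in $L$. It has $O(s^2)$ elements and is sorted during preprocessing. On an open interval avoiding $K^*$, all sides are simple and $L$ has a fixed order. If the input is also simple there, and its line crosses no member of $L$, then every comparison has a constant outcome and the output is simple.

## 3. The General Location Model

Let $D$ be finite. Root $T$, and insert arcs of length zero so that every node has at most two children and the demand points are distinct leaves. There are still $O(n)$ nodes. Let $h(v)$ be the distance from the root to $v$, called its *depth*, and let $T_v$ be the subtree at $v$. Two passes over the tree give $\nu(v)=d(v,S)$ for all nodes.

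A cover exists exactly when $r\ge r_0:=\max_qw_q\nu(q)$. Put $\ell_q(r)=h(q)-r/w_q$. If $q\in T_u$, then a point $y$ covers $q$ whenever
$$d(u,y)\le h(u)-\ell_q(r).\tag{3.1}$$
This condition is also necessary if the path from $q$ to $y$ passes through $u$.

Build a circuit on the nodes whose subtrees contain demand points.

- A demand point $q$ is a leaf with output $(1,\ell_q(r))$.
- A node $u$ with two such children is a gate $M$ with $h=h(u)$.
- If $S$ is finite, the arc from $v$ to its parent $u$ is a gate $R$ with $\alpha=h(u)-\nu(u)$ and $\beta=h(v)+\nu(v)$.

All remaining nodes and arcs transmit the state unchanged.

**Lemma 3.1.** For $r\ge r_0$, this circuit outputs the count $p(r)$.

**Proof.** Process the tree in postorder and place centers, keeping the placed centers inside some minimum cover. A *part* is either a subtree $T_v$, with top $v$, or a branch consisting of $T_v$ and the arc to its parent $u$, with top $u$. Suppose a part with top $u$ has just been processed, and $Y$ is the set of centers placed in it. We claim that its state $(c,x)$ is of one of two kinds.

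- *Open:* $c=|Y|+1$, $x\le h(u)-\nu(u)$, and $x$ is the largest $\ell_q(r)$ over the demand points of the part not covered by $Y$.
- *Closed:* $c=|Y|$, $x>h(u)$, the set $Y$ covers all demand points of the part, and $x$ is the least depth in $Y$.

In the open case, (3.1) shows that every center in $Y$ is deeper than $2h(u)-x$. Leaves are open because $r\ge r_0$.

Consider the arc from $v$ to $u$. A closed state is unchanged, since $x\ge\beta$ when $S$ is finite. An open state with $x\le h(u)-\nu(u)$ is unchanged too.

In the remaining case let $q$ attain $x$. No supply point reached through $u$ covers $q$. Thus no center placed so far covers $q$, and the minimum cover contains another point $y'$ of the branch that does. If $S=T$, let $y$ be the point of the arc at depth $x$. Otherwise let $y$ be a supply point nearest to $v$. By (3.1) at $v$, the point $y$ covers all uncovered demand points of $T_v$. For finite $S$ it must therefore lie in $T_v$, at depth $\beta$.

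In both cases $h(y)\le h(y')$, so $y$ is at least as near as $y'$ to everything outside the branch. Replace $y'$ by $y$ and place $y$. We have $h(y)>h(u)$, since otherwise $S$ would be finite with $\nu(u)=0$ and $h(v)=h(u)$, contradicting $h(u)-\nu(u)<x\le h(v)$. The branch is now closed with state $(c,h(y))$, as the circuit computes.

Next join two branches at depth $h$, with states $(c,x)$ and $(c',x')$, where $x\le x'$.

- If both are closed, the union is closed with state $(c+c',x)$.
- If both are open, the centers of the first are deeper than $2h-x\ge2h-x'$. They miss the demand point attaining $x'$, so the union is open with state $(c+c'-1,x')$.
- If only the first is open and $x+x'\le2h$, the highest center of the second covers all remaining demand. The centers of the first are deeper than $2h-x\ge x'$. The union is closed with state $(c+c'-1,x')$.
- If only the first is open and $x+x'>2h$, the demand point attaining $x$ remains uncovered. The union is open with state $(c+c',x)$.

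Each case agrees with $M$. At the root, a closed state describes a minimum cover. In an open state another center is necessary, and a supply point nearest to the root suffices. ∎

The rest of this section applies to any circuit with $O(n)$ gates and leaf counts in $\{0,1\}$ whose output count is $p(r)$ for $r\ge r_0$.

**Lemma 3.2.** For $1\le b\le n$, the circuit can be divided in $O(n)$ time into $O(n/b)$ *blocks*. Each is a leaf, a single binary gate, or a chain of size at most $2b$.

**Proof.** Mark the root and all gates whose subcircuits have more than $b$ gates. From each lowest marked gate, also mark a path down to a leaf. The marked tree has $O(n/b)$ leaves. Make these leaves and its branching gates into single blocks.

The other marked gates form $O(n/b)$ paths, and every subcircuit hanging from these paths has size at most $b$. Divide each path into chains, ending a chain as soon as its size reaches $b$. ∎

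The blocks form a binary tree. Preprocess every chain by Theorem 2.5.

A *region* is a connected set of blocks whose missing inputs are supplied by leaf gates, so it is itself a circuit. A region with $k$ blocks can be evaluated in $O(k\log n)$ time. Its *lists* are the lists $L$ of its chains and a one-line list for each leaf outside those chains. These $O(k)$ lists contain all its value lines. A bounded open interval is *clean* if it avoids $K^*$ for every chain.

The search is built on the following task. We are given a region $Y$, a clean interval $I$, an integer $c$, and either $\ell=+\infty$ or a line $\ell$ crossing no value line of $Y$ in $I$. By Lemmas 2.1 and 2.3(a), there is a *threshold* $\theta$ in the closure of $I$ such that
$$\sigma_Y(r)\le(c,\ell(r))\tag{3.2}$$
fails in $I$ to the left of $\theta$ and holds to its right. The task is to find $\theta$.

To *cut* at $\mu\in I$ is to test (3.2) at $\mu$ and keep the part of $I$ to the left of $\mu$ if it holds, and the part to the right otherwise. Cutting at a point outside $I$ does nothing. The interval stays open and nonempty, with $\theta$ in its closure.

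**Lemma 3.3.** Each of the following can be achieved with $\log^{O(1)}n$ cuts and $k\log^{O(1)}n$ further time.

(i) Given $O(k)$ sorted sequences of polynomial length, each accessible in $O(\log n)$ time, make $I$ avoid all their elements.

(ii) Given a line and a region of at most $k$ blocks, with $I$ clean, make the line cross no member of the region's lists in $I$.

(iii) Given $O(k)$ lines, make them pairwise noncrossing in $I$.

**Proof.** For (i), take the median of each remaining sequence, weighted by the length of that sequence, and cut at the weighted median of these numbers. At least a quarter of the remaining elements can then be discarded.

For (ii), find the rank of the line in each list just inside both ends of $I$. The members it crosses lie between these ranks. They do not cross each other in $I$, so their crossings with the line occur in list order or in its reverse. Apply (i).

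For (iii), follow Megiddo [13] and run the lines through Batcher's sorting network [4], which has $O(\log^2k)$ layers. At each layer apply (i) to the crossings of the pairs being compared. The final order is valid throughout $I$. ∎

Fix a number $\rho\ge2$, to be chosen in Section 5. To *ask* $(c',\ell')$ of a subregion $Z$ means to compute Threshold$(Z,I,c',\ell')$ on a copy of $I$ and then cut $I$ at the result. Afterwards $\sigma_Z(r)\le(c',\ell'(r))$ has one truth value throughout $I$, found by one evaluation.

**Algorithm** Threshold$(Y,I,c,\ell)$, where $Y$ has $k$ blocks.

(1) If $k=1$, make the output simple on $I$ and go to (5). For a chain, apply Lemma 3.3(ii) to its input line. For a binary gate, cut at the at most two points of Lemma 2.2. A leaf needs nothing.

(2) Otherwise split $Y$ into $O(\rho)$ connected sets of at most $\max(1,k/\rho)$ blocks, and process them from the bottom up. When a set $Z$ is reached, its inputs are known and simple on $I$. Replace them by leaves and perform (3) and (4).

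(3) Bisect the $O(n)$ possible counts of $Z$ by asking $(c',+\infty)$, until the count is a constant $c_Z$ on $I$.

(4) Declare all members of the lists of $Z$ to be candidates. While candidates remain, do the following.

- Take the median candidate of each list that has one, and apply Lemma 3.3(iii) to these lines.
- Let $\ell'$ be their median, weighted by the numbers of candidates in their lists.
- Apply Lemma 3.3(ii) to $\ell'$ and $Z$, and ask $(c_Z,\ell')$.
- If the value $x_Z$ is at most $\ell'$ on $I$, record $\ell'$ and discard all candidates on or above it. Otherwise discard all candidates on or below it.

The output of $Z$ on $I$ is $c_Z$ together with the last recorded line.

(5) Test (3.2) at a point of $I$. Return the left end of $I$ if it holds, and the right end otherwise.

**Theorem 3.4.** The Algorithm returns $\theta$, and it makes $O(\log n)$ recursive calls for each $Z$.

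**Proof.** For the split in (2), scan the block tree upward and detach a subtree as soon as it has at least $u=\max(1,\lfloor k/(2\rho)\rfloor)$ blocks. There are $O(\rho)$ pieces, each with at most $2u-1$ blocks.

The recursive calls meet the conditions of the task: subintervals of a clean interval are clean, and Lemma 3.3(ii) is applied before a line is asked. In (4) the candidates of each list stay contiguous, and each round discards at least a quarter of them. Hence (3) and (4) have $O(\log n)$ rounds.

At the end of (4), fix $r\in I$ and a member $\lambda$ of a list with $\lambda(r)=x_Z(r)$. It cannot have been discarded in a round with $\lambda\le\ell'<x_Z$. It was therefore discarded in a round with $x_Z\le\ell'\le\lambda$, which gives $x_Z(r)=\ell'(r)$. A line recorded later would be strictly below $\ell'$ and yet at least $x_Z$, which is impossible. So $x_Z$ follows the last recorded line throughout $I$, and the output of $Z$ is simple.

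In (5), the output of $Y$ is thus simple, and its line does not cross $\ell$ in $I$. So (3.2) is constant on $I$. Since $\theta$ lies in the closure of $I$, it is the endpoint returned. ∎

**General Scheme** for a query $p\ge1$.

1) If $p(r_0)\le p$, return $r_0$.

2) Let $\bar r$ be the largest weight times the total length of $T$, so that $p(\bar r)=1$. Start with $I=(r_0,\bar r)$. Make it clean by applying Lemma 3.3(i) to the sets $K^*$, cutting with the test $p(r)\le p$.

3) Return Threshold$(Y,I,p,+\infty)$, where $Y$ is the whole circuit.

The threshold of the test $p(r)\le p$ is $r_p$, so the Scheme is correct.

## 4. Special Cases

The weighted models N|N|P and A|N|P are instances of Section 3. For N|A|P, the reduction in [5] introduces quadratically many demand points, so we give a circuit of linear size directly.

Root $T$ and make it binary with arcs of length zero. Each added node is at distance zero from an original node and may be admitted as a supply point. Here $r_0$ is half the length of the longest arc. The circuit is as follows.

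- A leaf $v$ outputs $(0,h(v))$.
- A node $u$ with two children is a gate $M'$ with $h=h(u)$.
- The arc from $v$ to its parent $u$ is a gate $R'$ with $\alpha=h(u)+r$ and $\beta=h(v)-r$.
- Above the root is one more gate $R'$, with $\alpha=0$ and $\beta=-r$.

**Lemma 4.1.** For $r\ge r_0$, this circuit outputs the count $p(r)$ of N|A|P.

**Proof.** Again we place centers in postorder, keeping them inside a minimum cover. For a part with top $u$ and placed centers $Y$, the count is $|Y|$ and the value has the following meaning.

(a) If $Y$ misses some point of the part deeper than $u$, then $x$ is the supremum of the depths of such points. Moreover $x\le h(u)+r$.

(b) Otherwise $x$ is the minimum of $h(u)$ and the numbers $h(y)-r$ for $y\in Y$.

In case (a), the triangle inequality gives $h(y)-r>2h(u)-x$ for all $y\in Y$. Leaves satisfy (b).

Add the arc from $v$ to $u$. The number $x$ still has the stated meaning, except possibly for the bound $x\le h(u)+r$. Indeed, the kind of state changes only if $h(u)<x\le h(v)$, and then the uncovered points deeper than $u$ are the points of the arc with depth less than $x$. Also $x\ge h(v)-r$, so the gate leaves the state unchanged when the bound holds.

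If the bound fails, some uncovered point is farther than $r$ from $u$. The minimum cover must then contain a further node of $T_v$. Replace that node by $v$. This covers the rest of $T_v$, because $x\le h(v)+r$, and is at least as good outside $T_v$. The new value is $h(v)-r$, which is at most $h(u)+r$ because $r\ge r_0$.

Now join two branches at depth $h$, with values $x\le x'$. If $x'\le h$, both satisfy (b) and the value is $x$. If $x'>h$ and $x+x'\le2h$, the first branch has a center $y$ with $h(y)-r=x$. This center covers the rest of the second branch, whose own centers satisfy $h(y)-r>2h-x'\ge x$. The value is again $x$.

If $x+x'>2h$, every center of the first branch has $h(y)-r>2h-x'$. The uncovered points of the second with depth near $x'$ remain uncovered, and the value is $x'$. All cases agree with $M'$.

At the root, if $x\le0$, all points of positive depth are covered, and by closure so is all of $T$. Otherwise another center is necessary, and the root suffices. The last gate counts it. ∎

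## 5. Complexity of Queries and Updates

**Theorem 5.1.** Consider N|A|P, or the weighted model with $D$ finite and with $S$ finite or equal to $T$. For any integer $1\le b\le n$, deterministic preprocessing in $O(nb\log n)$ time and space supports the following.

(a) Any $p(r)$ is found in $O((n/b)\log n)$ time.

(b) Any $r_p$ is found in $(n/b)\,2^{O(\sqrt{\log n\log\log n})}$ time. If lengths and weights are integers bounded by $n^{O(1)}$, then $O((n/b)\log^2n)$ time suffices.

(c) For finite $D$, a weight can be changed to any positive number in $O(b^2\log n+n/b)$ time. If $S=N$ or $S=T$, an arc length can be changed to any positive number in the same time.

**Proof.** The preprocessing bound and (a) follow from Theorem 2.5 and Lemmas 3.1, 3.2 and 4.1.

For (b), let $t(k)$ bound the time of the Algorithm on $k$ blocks. A cut costs $O(k\log n)$. By Lemma 3.3 and Theorem 3.4, $t(1)=\log^{O(1)}n$ and
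$$t(k)\le C\log n\sum_it(k_i)+\rho k\log^{O(1)}n,$$
where $\sum_ik_i=k$ and $k_i\le\max(1,k/\rho)$. The recursion has depth $O(1+\log n/\log\rho)$, and the calls at depth $j$ have total size at most $k(C\log n)^j$. Hence
$$t(k)\le k\rho\,(C\log n)^{O(1+\log n/\log\rho)}.$$
Take $\log\rho=\Theta(\sqrt{\log n\log\log n})$ and $k=O(n/b)$. The first two steps of the General Scheme cost only $(n/b)\log^{O(1)}n$.

For integer data, $r_p$ is either $r_0$ or a point of the set $K$ of Lemma 2.2. It is therefore a fraction with numerator and denominator bounded by $n^{O(1)}$. Then $O(\log n)$ bisection steps using (a) give an interval containing only one such fraction, which is recovered by continued fractions.

For (c), a weight occurs in just one leaf, and we rebuild the block containing it. Now let $S=N$ or $S=T$, so that $\nu$ vanishes at every node, and lengthen the arc above $v$ by a positive or negative amount $\Delta$. All data $h,\alpha,\beta$ in the subcircuit of $T_v$ increase by $\Delta$. The only other gate affected is the gate of that arc, if there is one.

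Translating all data and input values of a block translates its output value and preserves its count and its set $K^*$. So we keep an offset for each block, add $\Delta$ to the offsets of the blocks lying wholly in that subcircuit, and rebuild the $O(1)$ other affected blocks. The numbers $r_0$ and $\bar r$ are maintained with heaps and a running total of the lengths. ∎

**Corollary 5.2.** In the models of Theorem 5.1:

(a) The radii for any $m\le n$ values of $p$ can be found in $n^{1+o(1)}\sqrt m$ time, and in $O(n\sqrt m\log^{3/2}n)$ time for polynomially bounded integer data. In particular, all radii can be found in $n^{3/2+o(1)}$ time.

(b) After $O(n^{4/3}\log n)$ preprocessing, each change allowed in Theorem 5.1(c) takes $O(n^{2/3}\log n)$ time, and each query for $r_p$ takes $n^{2/3+o(1)}$ time.

**Proof.** For (a) take $b=\lceil\sqrt m\,\rceil$, or $b=\min(n,\lceil\sqrt{m\log n}\,\rceil)$ for integer data. Note that $r_p=r_0$ for $p\ge n$. For (b) take $b=\lceil n^{1/3}\rceil$. ∎

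We next show what an exponent below $3/2$ would imply. The problem MaxConv UpperBound of Cygan et al. [7] is a decision form of $(\min,+)$-convolution. Given integer sequences $(A_i),(B_i),(C_i)$ indexed by $0\le i<n$, it asks whether $A_i+B_j\le C_{i+j}$ whenever $i+j<n$. We take the entries in $[-W,W]$, with $1\le W\le n^{O(1)}$.

**Theorem 5.3.** Suppose all radii of unweighted N|N|P, with polynomially bounded integer lengths, can be computed in $O(n^\gamma)$ time, where $\gamma\ge1$. Then MaxConv UpperBound can be solved in $O(n^{\gamma+1/2})$ time.

**Proof.** Outside the index range, put $A_i=B_i=-3W$ and $C_i=3W$. This creates no violated inequality. Let $m=\lceil\sqrt n\,\rceil$. For each multiple $J$ of $m$ in $[0,n)$, we test all $j\in[J,J+m)$ with one tree, built in $O(n)$ time.

For each multiple $I$ of $m$ in $[-3m,n+2m)$, form the segment
$$-A_I,\dots,-A_{I+2m-1},\ -C_{I+J},\dots,-C_{I+J+2m-1}.$$
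Concatenate these segments, subtracting $9Wi$ from the entries of the $i$-th, to obtain $X_0,\dots,X_z$ with $z=O(n)$. For $2m\le\Delta<3m$, put $E_\Delta=-B_{J+\Delta-2m}$. Call $(t,\Delta)$ *bad* if $X_{t+\Delta}-X_t>E_\Delta$.

A pair spanning two segments is never bad. Bad pairs within a segment are violated inequalities, and each violation with $j\in[J,J+m)$ appears in this way. The first two and last two segments contain no bad pair, so a bad pair has $8m\le t\le z-8m$.

Let $H$ be ten times a positive integer bound on all $|X_t|$ and $|E_\Delta|$. Form a path with node $v_t$ at coordinate $6m(Ht+X_t)$. For each $\Delta$ and each $1\le a\le2\Delta+1$, define the *test radius*
$$r=6m(H\Delta+E_\Delta)+a.$$
These are $O(n)$ distinct integers, increasing with $(\Delta,a)$, and all are less than twice the smallest one, $r^-$. At this radius $v_t$ covers the path nodes fewer than $\Delta$ positions away and none more than $\Delta$ away. It covers $v_{t+\Delta}$ exactly when $(t,\Delta)$ is not bad.

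Let $t_1=a<t_2<\dots<t_k$ be all indices in $[1,z-1]$ congruent to $a$ modulo $2\Delta+1$. Call $v_0,v_{t_1},v_{t_k},v_z$ the *marked nodes* of $r$. To each attach a pendant path with successive nodes $f,g,e$ and arc lengths $r,\ r+1,\ r^-$.

Consider such a pendant at any test radius $r'$. Only $g$ and $e$ cover $e$, so we may assume that $g$ is a center and $e$ is not. The node $g$ covers nothing outside its pendant. If $r>r'$, then $f$ must be a center and covers only itself. If $r\le r'$, a center at $f$ can be moved to the attachment node. For $r<r'$ the node $f$ is already covered by $g$, whereas for $r=r'$ it forces a center at the attachment node.

Thus at a test radius $r$, the number $p(r)$ is a known quantity plus $\kappa(r)$, the least size of a cover of the main path by its own nodes that includes the marked nodes of $r$.

If there is no bad pair, the nodes $v_0,v_{t_1},\dots,v_{t_k},v_z$ cover the path. Then $\kappa(r)\le k+2$ for every test radius.

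If $(t,\Delta)$ is bad, choose $a\equiv t\pmod{2\Delta+1}$. Then $t=t_i$ with $1<i<k$. The marked nodes miss all $(k-2)(2\Delta+1)$ nodes with index strictly between $t_1+\Delta$ and $t_k-\Delta$. To cover them, $k-2$ further centers would have to tile them exactly. One of these centers would be $v_t$, covering $v_{t+\Delta}$, which is impossible. So $\kappa(r)>k+2$.

Each of these tests is decided from the radii, since $p(r)\le p$ exactly when $r_p\le r$. There are $O(\sqrt n)$ trees, and the bound follows. ∎

**Remark.** Theorem 5.3 does not show that $3/2$ is optimal, since Alman and Vassilevska Williams [1] have recently given truly subquadratic algorithms for the $(\min,+)$-convolution class. It does show that any smaller exponent would yield such an algorithm. An $n^{1+o(1)}$ bound for all radii would bring MaxConv UpperBound down to $n^{3/2+o(1)}$.

## 6. Mutually Obnoxious Facilities

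Let $Q$ be a set of nodes of $T$. For $2\le p\le|Q|$, define
$$\lambda_p=\max_{U\subseteq Q,\ |U|=p}\ \min\{d(x,y):x,y\in U,\ x\ne y\}.$$
This is the best separation attainable by $p$ facilities placed in $Q$. For $Q=N$ and a single $p$, it can be found in linear time [10].

**Corollary 6.1.** All the numbers $\lambda_2,\dots,\lambda_{|Q|}$ can be found in $n^{3/2+o(1)}$ time, and in $O((n\log n)^{3/2})$ time for polynomially bounded integer lengths. After $O(n^{4/3}\log n)$ preprocessing, each change of an arc length and each query for $\lambda_p$ takes $n^{2/3+o(1)}$ time.

**Proof.** Theorem 6.2 of [5] states that $\lambda_p=2r_{p-1}$, where the radius refers to $D=Q$, $S=T$ and unit weights. Apply Corollary 5.2. ∎
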